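# HOW FAR TONE'S LARGE-STEP BARRIER FUNCTION ALGORITHM CAN MOVE FROM THE CENTRAL TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## Abstract

Tone's $O(\sqrt nL)$ iteration algorithm for linear programs in $n$ variables performs exact line searches on the logarithmic barrier function. After every step it resets the barrier parameter to the duality gap divided by $n+\nu\sqrt n$. We ask how far its iterates can move from the central trajectory after a centered start, measuring distance by the excess of the barrier function over its minimum. For $\nu=1$ the excess is always at most 6. For every fixed $\nu$ above a large absolute constant, its worst-case value is $\Theta(\sqrt n)$ as $n\to\infty$. If $\nu=1$ but the line search is made on Ye's potential function, the excess can be $\Omega(\sqrt n)$ after one step.

**Keywords:** Linear programming, interior point algorithm, barrier function, potential function, central trajectory, proximity

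## 1. Introduction

Most polynomial algorithms developed after Karmarkar [6] are guided by the central trajectory (see Megiddo [7]). Path-following algorithms are designed to stay near it. The large-step barrier methods of Roos and Vial [10] and Gonzaga [3] return to it before each change of the barrier parameter. The potential reduction algorithms of Ye [14] and Freund [2] need no such restriction to attain $O(\sqrt nL)$ iterations.

Tone [13] joined the last two approaches. His algorithm uses Ye's direction with the parameter $\rho=n+\nu\sqrt n$, where $\nu\ge1$ is any constant, but determines the step size from the barrier function. He places it among the methods whose iterates stay near the trajectory as a by-product of minimizing a substitute function. His analysis does not prove this property. It bounds the excess of the barrier function only by $O(\sqrt nL)$.

Several related results are known. Shaw and Goldfarb [11] designed a projective method that follows the trajectory. Güler and Ye [4] derived strict complementarity of limit points from a centrality condition, which covers path-following algorithms and some potential reduction algorithms. Powell [8] and Todd and Ye [12] constructed problems on which long-step methods need many iterations. We know of no earlier data-independent bound on the distance of Tone's or Ye's line-search iterates from the trajectory.

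In this paper we determine this distance for Tone's algorithm from a centered start, both for $\nu=1$ and for large constant $\nu$.

- For $\nu=1$ the excess is at most 6, whatever the dimension and the data (Theorem 1).
- For each fixed $\nu$ and all large $n$ it is $O(\sqrt n)$, independently of the data (Theorem 2).
- This order is attained as soon as $\nu$ exceeds an absolute constant, even from an exactly central start and with a feasible region of fixed dimension (Theorem 3).
- Theorem 1 fails for Ye's step size (Theorem 4).

Thus a constant that changes the iteration bound only by a constant factor decides whether the algorithm follows the trajectory.

## 2. Problem and Proximity Measure

We consider the pair

$$\langle P\rangle\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \langle D\rangle\ \max\{b^Ty: s=c-A^Ty\ge0\},$$

where $A$ is an $(m,n)$ real matrix. As in [13], we assume throughout that

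(1) both problems have interior feasible solutions,

(2) $A$ has full rank, and

(3) $c^Tx$ is not constant on the feasible region.

We write $e$ for the vector of ones and $X=\operatorname{diag}(x)$. Quotients of vectors are componentwise. The barrier function and the primal potential function are

$$f(x,\mu)=\frac{c^Tx}{\mu}-\sum_j\ln x_j,\qquad f_P(x)=\rho\ln(c^Tx-\underline z)-\sum_j\ln x_j,$$

where $\underline z$ is a lower bound on the optimal value.

The central trajectory $(x(\mu),y(\mu),s(\mu))$ consists of the feasible solutions with $x_j(\mu)s_j(\mu)=\mu$ for all $j$. The point $x(\mu)$ minimizes $f(\cdot,\mu)$, and $b^Ty(\mu)$ is nonincreasing in $\mu$ (see [9]). With $\psi(t)=t-1-\ln t$, our measure of distance is

$$D(x,\mu)=f(x,\mu)-f(x(\mu),\mu)=\sum_j\psi\big(x_j/x_j(\mu)\big).\tag{2.1}$$

Since $(x-x(\mu))^T(s-s(\mu))=0$, every interior feasible pair satisfies

$$\sum_j\psi(x_js_j/\mu)=D(x,\mu)+\sum_j\psi\big(s_j/s_j(\mu)\big).\tag{2.2}$$

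The function $\psi(1+t)/t^2$ is decreasing. Hence

$$\psi(1+\|q\|)\le\sum_j\psi(1+q_j)\le\psi(1-\|q\|),\tag{2.3}$$

where the left inequality requires $q>-e$ and the right one $\|q\|<1$. We also use the identity

$$\sum_j\psi(\theta v_j)=n\psi(\theta)+\sum_j\psi(v_j)\qquad\text{if } e^Tv=n.\tag{2.4}$$

A feasible pair $(x,s)$ is *centered* if $\|Xs/\mu_*-e\|\le0.4$ for some $\mu_*>0$. It is *central* if this norm is zero.

## 3. Algorithm and Upper Bounds

**[Algorithm A]** (Tone [13])

Set $\rho=n+\nu\sqrt n$ with $\nu\ge1$. Start from an interior feasible pair, with $\underline z$ equal to its dual objective value. Repeat the following.

Put $\mu=(c^Tx-\underline z)/\rho$. Let $s=c-A^Ty$ minimize $\|Xs/\mu-e\|$ over all $y$, and put $p=Xs/\mu-e$.

If $\|p\|\ge0.4$, take the *primal step*: replace $x$ by $x^+=x-\beta Xp$, where $\beta$ minimizes $f(x-\beta Xp,\mu)$.

Otherwise take the *dual step*: replace $\underline z$ by $b^Ty$.

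Since $AXp=0$, we have $c^TXp/\mu=(e+p)^Tp$. The decrease of $f$ in a primal step is therefore

$$\Delta=\max_\beta\Big\{\beta\|p\|^2-\sum_j\psi(1-\beta p_j)\Big\}\ \ge\ \psi(1+\|p\|).\tag{3.1}$$

The inequality, due to Roos and Vial [10], follows from (2.3) with $\beta=1/(1+\|p\|)$. By (2.2),

$$D(x,\mu)\le\sum_j\psi(1+p_j)\qquad\text{if }p>-e.\tag{3.2}$$

The dual steps divide a run into *phases*, in each of which $\underline z$ is fixed. A dual step produces a centered pair. So if the start is centered, every phase begins with a centered pair, and it suffices to study one phase.

Let the phase begin with $(x^0,s^0)$, centered for $\mu_*$, and let $\mu_0=(x^0)^Ts^0/\rho$ be its first parameter. Then $\mu_0/\mu_*\le(n+0.4\sqrt n)/\rho<1$. The sum $\sum_j\psi(x^0_js^0_j/\mu)$ is least at $\mu=(x^0)^Ts^0/n$, so (2.3) and (2.4) give

$$\sum_j\psi(x_j^0s_j^0/\mu_0)\le n\psi(\rho/n)+\psi(0.6)<D_0:=\nu^2/2+0.12.\tag{3.3}$$

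We measure how far $\underline z$ lags behind the dual trajectory by

$$W(\mu)=\big(b^Ty(\mu)-\underline z\big)/\mu.$$

Note that $\mu W(\mu)$ is nonincreasing. The first lemma shows that $\underline z$ cannot be far ahead of the trajectory. It uses the square roots of the complementary products, as target-following methods do [5].

**[Lemma 1]**

Let $x$ and $(y,s)$ be feasible, and let $0<\mu<\mu_*$. Then

$$\frac{b^Ty-b^Ty(\mu)}{\mu}\le\frac{1}{1-\mu/\mu_*}\sum_j\Big(\sqrt{x_js_j/\mu_*}-1\Big)^2.$$

Proof. See Appendix 1.

For a centered pair the sum is at most $0.16/(1+\sqrt{0.6})^2<0.051$. Since $1-\mu_0/\mu_*\ge0.6\sqrt n/\rho$, we obtain

$$\nu\sqrt n-W(\mu)\le\Lambda_0:=\nu\sqrt n+0.085(\sqrt n+\nu)\qquad(0<\mu\le\mu_0).\tag{3.4}$$

Next we subtract from $f_P$ the part that reflects progress along the trajectory. Define

$$h(\mu)=f(x(\mu),\mu)-\underline z/\mu+\rho\ln(\rho\mu)-\rho.$$

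Then $f_P(x)=D(x,\mu)+h(\mu)$ at every iterate, and $\mu h'(\mu)=\nu\sqrt n-W(\mu)$. Hence $h$ decreases up to $\bar\mu=\sup\{\mu:W(\mu)\ge\nu\sqrt n\}$ and increases afterwards. (The supremum of the empty set is taken as 0.) Put

$$\tilde h(\mu)=\min\{h(t):t\ge\min(\mu,\mu_0)\},\qquad \Psi=f_P(x)-\tilde h(\mu)\ \ge\ D(x,\mu).$$

The function $\tilde h$ is nondecreasing. It is constant for $\mu\le\bar\mu$ and for $\mu\ge\mu_0$, and it equals $h$ for $\bar\mu\le\mu\le\mu_0$. We write $\Psi^+$ for the value of $\Psi$ after a primal step.

**[Lemma 2]**

(a) Primal steps decrease $f_P$.

(b) If $\mu\ge\mu_0$, then $\Psi\le D_0$. If $\mu\le\bar\mu$, then $\Psi^+\le\Psi$. If $\bar\mu\le\mu\le\mu_0$, then $\Psi=D(x,\mu)$.

(c) If $0\le\Lambda<\rho$ and $\nu\sqrt n-W\le\Lambda$ on $(0,\mu_0]$, then

$$\Psi^+\le\Psi-\Delta+\frac{\Lambda^2}{2\rho-\Lambda}.$$

Proof. See Appendix 2.

**[Lemma 3]**

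If $D(x,\mu)\ge5.4$, then $\Delta\ge0.6$.

Proof. See Appendix 3.

**[Lemma 4]**

For each $\nu\ge1$ there are $\varepsilon\in(0,1)$ and $n_0$, depending only on $\nu$, with the following property. Let $n\ge n_0$ and $\hat\mu=\sup\{\mu:W(\mu)\ge\varepsilon\sqrt n\}$. Then $\Psi\le D_0$ up to and including the first iterate of the phase with $\mu\le2\hat\mu$. If there is no such iterate, the bound holds throughout the phase.

Proof. See Appendix 4.

These lemmas give the two upper bounds.

**[Theorem 1]**

If $\nu=1$ and Algorithm A starts from a centered pair, then $D(x,\mu)\le6$ at every iterate.

Proof. Here $\Lambda_0=1.085\sqrt n+0.085<\rho$, and

$$\frac{\Lambda_0^2}{2\rho-\Lambda_0}=\frac{(1.085\sqrt n+0.085)^2}{2n+0.915\sqrt n-0.085}\le0.6.$$

So $\Psi^+\le\Psi-\Delta+0.6$ by Lemma 2(c). We show by induction that $\Psi\le6$ in each phase. At its first iterate, $\Psi\le D_0<1$. If $\Psi\le5.4$, then $\Psi^+\le6$. If $\Psi>5.4$, then by Lemma 2(b) either $\Psi^+\le\Psi$ or $D(x,\mu)=\Psi>5.4$. In the latter case $\Delta\ge0.6$ by Lemma 3, and again $\Psi^+\le\Psi$. Q.E.D.

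**[Theorem 2]**

For each $\nu\ge1$ there are $C(\nu)$ and $n_0(\nu)$ such that, if $n\ge n_0(\nu)$ and Algorithm A starts from a centered pair, then $D(x,\mu)\le C(\nu)\sqrt n$ at every iterate.

Proof. By Lemma 4, we need only consider the iterates of a phase that follow the first one with parameter $\mu'\le2\hat\mu$. Since $\mu W(\mu)$ is nonincreasing, $W(\varepsilon\hat\mu/\nu)\ge\nu\sqrt n$, and so $\bar\mu\ge\varepsilon\hat\mu/\nu$. The least value of $\tilde h$ is $\tilde h(\bar\mu)$. By Lemma 2(a) and (3.4), these iterates satisfy

$$\Psi\le D_0+\tilde h(\mu')-\tilde h(\bar\mu)\le D_0+\Lambda_0\ln(2\nu/\varepsilon).\qquad\text{Q.E.D.}$$

## 4. Construction and Lower Bounds

We will prescribe a sequence of points and then find a problem on which Algorithm A generates it. The problem is written with inequalities in a few free variables. Its vector of slacks $x$ is an injective affine function of these variables, which puts it in the form $\langle P\rangle$.

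Suppose that a move changes each slack $x_i$ to $x_i(1+\delta_i)>0$. For $\beta>0$ put $\lambda_i=(1-\delta_i/\beta)/x_i$. Then $-\delta/\beta$ is the vector $p$ of Algorithm A if and only if

$$\sum_i\lambda_i\nabla x_i=\omega\,\nabla(\text{objective}),\qquad\omega=1/\mu.\tag{4.1}$$

Indeed, (4.1) says that $s=\mu\lambda$ has the form $c-A^Ty$, and the normal equation $AXp=0$ holds automatically. By differentiating in (3.1), $\beta$ is then the exact step size if and only if

$$\beta=\sum_i\delta_i^2\Big/\sum_i\frac{\delta_i^2}{1+\delta_i}.\tag{4.2}$$

The free variables are a scalar $t$ and a vector $\zeta=(\xi,\eta,w)\in\mathbb R^2\times\mathbb R^P$. Many copies of $t\ge0$ will dominate (4.2) and force $\beta$ to be near 1. The vector $\zeta$ then takes almost full Newton steps, which we arrange to lead away from the trajectory. We borrow the use of tangents to a convex curve from Powell [8], and the use of repeated constraints from Deza, Nematollahi and Terlaky [1].

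Let $K\ge P\ge20$ be integers. For $k\ge1$ put

$$\zeta^k=(k^{0.6},\,k^{0.9},\,w^k),\qquad w^k_i=(3/2)^{(k+i)\bmod P}.$$

Let $\zeta^*=(0,0,\bar we)$, where $\bar we$ is the mean of the $w^k$ over a period. The prescribed sequence is

$$Z:\quad\zeta^*,\ \zeta^P,\ \zeta^{P+1},\dots,\ \zeta^{K+1}.$$

We call $\zeta^*\to\zeta^P$ the *first step*, and $\zeta^k\to\zeta^{k+1}$ *step $k$* $(P\le k\le K)$.

Normal and tangential coordinates at the $j$-th point are given by the affine functions

$$N_j(\zeta)=j^2\big(1-3\xi j^{-0.6}+2\eta j^{-0.9}\big),\qquad T_j(\zeta)=j\big(\eta j^{-0.9}-1\big).$$

With $\theta=(k/j)^{0.3}$ we have

$$N_j(\zeta^k)=j^2(1-\theta)^2(1+2\theta),\qquad T_j(\zeta^k)=j(\theta^3-1).\tag{4.3}$$

The values at $\zeta^*$ correspond to $\theta=0$. Every $g\in\mathbb R^{P+2}$ can be written uniquely as $a\nabla N_k+a'\nabla T_k+(0,0,g_w)$. We call $a$ its *normal coefficient* at $k$, and put $|g|_k=|a|+|a'|+\|g_w\|$.

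For an affine function $\varphi$ and a step starting at $\zeta$, let $\delta$ be the relative change of $\varphi$, and put

$$F(\varphi)=\Big(\frac{1-\delta/\beta}{\varphi(\zeta)}-\frac{\omega}{\varphi(\zeta^*)}\Big)\nabla\varphi.$$

This will be the contribution of the constraint $\varphi\ge0$ to the residual of (4.1). The numbers $\beta,\omega$ are *admissible* in step $k$ if $0.9\le\beta\le1.1$ and $|\omega-1|\le k/K$.

A family $\varphi_j=a_jN_j+a_j'T_j+\ell_j(w)$, $1\le j\le2K$, with $\ell_j$ affine, is called *$C$-regular* if

- $1/C\le a_j\le C$, $\ |a_j'|\le C$, $\ \|\nabla\ell_j\|\le C$, and $|\ell_j|\le C$ on $Z$;
- $\varphi_j\ge(N_j+1)/C$ on $Z\setminus\{\zeta^j\}$.

**[Lemma 5]**

For a $C$-regular family, $\sum_j|\varphi_j(\zeta^k)/\varphi_j(\zeta^*)-1|=O(K)$ for $P\le k\le K$. In step $k$, with admissible $\beta$ and $\omega$,

$$\Big|\sum_{j\ne k}F(\varphi_j)\Big|_k=O(1),\qquad\sum_{j\ne k}\delta_j^2=O(1),\qquad\frac1{1+\delta_j}=O(1)\quad(j\ne k,k+1).$$

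The implied constants depend only on $C$.

Proof. See Appendix 5.

**[Lemma 6]**

There are absolute constants $U,P,Q,C$, with $P$ and $Q$ integers, such that the following holds. Put $u_j=N_j+U$. In step $k$, with admissible $\beta$ and $\omega$, put

$$V_k=\sum_{j=1}^{2K}F(u_j)+Q\sum_{i=1}^PF(w_i).$$

Let $G_k$ be the compact convex set of vectors $g$ with $|g|_k\le C$, normal coefficient at least $1/C$, and

$$g^T(\zeta-\zeta^k)\ge(N_k(\zeta)+1)/C\qquad\text{for all }\zeta\in Z\setminus\{\zeta^k\}.$$

Then $G_k$ contains every $g$ with $|g-V_k|_k\le1/C$.

Proof. See Appendix 6.

Lemma 6 says that the residual $V_k$ separates $\zeta^k$ from all the other points of $Z$. It can therefore be cancelled by a new constraint that is nearly tight at $\zeta^k$ alone. Lemma 5 bounds the effect of these new constraints on the other steps.

**[Theorem 3]**

There are absolute constants $\nu_0$ and $\gamma_0>0$ with the following property. For every $\nu\ge\nu_0$ and every $n\ge n_1(\nu)$, there is a problem with $n$ variables and real data, together with a central starting pair, on which Algorithm A reaches a point $x$ satisfying

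$$D(x,\mu)\ge\gamma_0\sqrt n/\nu\qquad\text{for all }\mu>0.$$

The point is reached by primal steps only, before the duality gap is halved. The dimension $n-m$ of the feasible region is an absolute constant.

Proof. Fix $U,P,Q,C$ as in Lemma 6. We will choose, in this order, a large integer $R$, large constants $\Gamma$ and $\nu_0$, and a small constant $\gamma\le0.01$. Let $\nu\ge\nu_0$, let $n$ be large in terms of $\nu$, and put

$$K=\lfloor\gamma\sqrt n/\nu\rfloor,\qquad\tau=(1-t)\sqrt n/\nu.$$

*The unknowns.* Each step has a step size $\beta\in[0.9,1.1]$ and an increment $d\in[1/2,2]$ of $\tau$, where $\tau=0$ at the start. The other unknowns are vectors $g_k\in G_k$ $(P\le k\le K)$ and a vector $g_*$ with $\|g_*\|\le1$. Together they range over a nonempty compact convex set. The value of $t$ at $\zeta^k$ satisfies $0\le1-t\le2k\nu/\sqrt n$, and $t\ge0.98$ throughout.

*The problem.* For $P\le k\le K$ put $\varphi_k(\zeta)=\epsilon_k+g_k^T(\zeta-\zeta^k)$, where $\epsilon_k$ is the positive root of

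$$R\epsilon_k^2+\epsilon_k=g_k^T(\zeta^{k+1}-\zeta^k)/\beta$$

and $\beta$ belongs to step $k$. This choice makes the multiplier $\lambda$ of $\varphi_k$ in step $k$ equal to $-R$. The right side lies between two positive absolute constants. So for large $R$ we have $\epsilon_k\le1$, and $\epsilon_k$ is bounded below in terms of $R$. For the other $j\le2K$ put $\varphi_j=u_j$. The family $(\varphi_j)$ is then regular, with a constant independent of $R$.

Let $\Phi$ be the list containing each $u_j$ $R$ times, each $w_i$ $RQ$ times, and each $\varphi_j$ once. The constraints are $\varphi\ge0$ for $\varphi\in\Phi$, the two inequalities

$$\kappa_+=1+g_*^T(\zeta-\zeta^*)+2\Gamma\tau\ge0,\qquad\kappa_-=1-g_*^T(\zeta-\zeta^*)+\Gamma\tau\ge0,$$

and $n'$ copies of $t\ge0$, where $n'$ brings the total to $n$. The objective is $\sigma t+E(\zeta)$, with

$$\sigma=n'-3\Gamma\sqrt n/\nu,\qquad E(\zeta)=\sum_{\varphi\in\Phi}\big(\varphi(\zeta)/\varphi(\zeta^*)-1\big).$$

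At $(t,\zeta)=(1,\zeta^*)$ its gradient equals $\sum_i\nabla x_i/x_i$. This point is therefore central with parameter 1, and we start there with $\underline z=\sigma-n$. Assumptions (1)–(3) hold, and $n-m=P+3$.

By Lemma 5, $|E(\zeta^k)|=O(RK)$. Thus for large $\nu_0$ we have

$$n'\ge n-\sqrt n,\qquad n-2\sqrt n\le\sigma\le n,\qquad|E(\zeta^k)|\le\sqrt n.$$

Algorithm A uses

$$\mu=\big(n-\sigma(1-t)+E\big)/\rho.\tag{4.4}$$

In step $k$ this gives $|\mu-1|\le4k\nu/\sqrt n\le0.04$, so $\omega=1/\mu$ is admissible. In the first step, $|\omega-1|=\nu/\sqrt n\le1/K$.

The distances between consecutive points of $Z$ are bounded by an absolute constant. Take $\Gamma$ at least 20 times this constant. In each step $\kappa_\pm$ then increases by between $0.9$ and $1.1$ times the increase of its last term. The multipliers $\lambda_\pm$ of $\kappa_\pm$ consequently satisfy $|\lambda_\pm|\le9$ in step $k$. In the first step they satisfy $|\lambda_\pm|\le5\Gamma$ and $\lambda_--\lambda_+\ge\Gamma/3$. All slacks are positive at all the prescribed points.

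*The equations.* The $\zeta$-part of (4.1) reads, in step $k$ and in the first step respectively,

$$g_k=V_k+\frac1R\Big[\sum_{j\ne k}F(\varphi_j)-\frac{\omega g_k}{\varphi_k(\zeta^*)}+(\lambda_+-\lambda_-)g_*\Big],\tag{4.5}$$

$$g_*=\frac1{\lambda_--\lambda_+}\sum_{\varphi\in\Phi}F(\varphi).\tag{4.6}$$

The relative change of $t$ in a step is $-\nu d/(t\sqrt n)$. So the $t$-part of (4.1) reads

$$d=\frac{\beta t\sqrt n}{\nu n'}\Big[\sigma t\omega-n'+\frac{t\Gamma\sqrt n}{\nu}(2\lambda_++\lambda_-)\Big].\tag{4.7}$$

The right sides of (4.5), (4.6), (4.7) and (4.2) are continuous in the unknowns. We check that each lies in the range allowed for its left side.

In (4.5), the bracket has $|\cdot|_k$-norm bounded independently of $R,\Gamma,\nu$ and $n$. This follows from Lemma 5 and from $|g_*|_k=O(1)$, which holds because

$$\nabla\eta=k^{-0.1}\nabla T_k,\qquad3\nabla\xi=2k^{-0.4}\nabla T_k-k^{-1.4}\nabla N_k.$$

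For large $R$, Lemma 6 puts the right side in $G_k$.

In (4.6), for $\varphi=u_j$ or $\varphi_j$, both $\|\nabla\varphi\|/\varphi(\zeta^*)$ and $\delta$ are $O(j^{-0.6})$. Hence $\|F(\varphi)\|=O(j^{-1.2}+j^{-0.6}/K)$, and the whole sum has norm $O(R)$. For large $\Gamma$ the right side has norm at most 1.

In (4.7), formula (4.4) gives $\sigma t\omega=\rho+O(\sqrt n)$. The last term in the bracket is at most $\sqrt n$ in absolute value once $\nu_0\ge15\Gamma^2$. The right side is thus $\beta t(1+O(1/\nu))$, which lies in $[1/2,2]$.

In (4.2), the constraints other than $t\ge0$ contribute to each sum at most a constant depending on $R$ and $\Gamma$. For step $k$ this follows from Lemma 5, since the slacks with $j=k,k+1$ lie between positive constants at both ends of the step. For the first step it follows from $\delta=O(j^{-0.6})$, since the slacks with bounded $j$ again lie between positive constants. The contributions of the $w_i$ and $\kappa_\pm$ are plainly bounded. The copies of $t$ contribute at least $\nu^2/5$ to the numerator, and their common $\delta$ tends to 0 as $n\to\infty$. For large $\nu_0$ the quotient lies in $[0.9,1.1]$.

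By Brouwer's fixed point theorem, the equations have a simultaneous solution. For this solution $\|p\|=\|\delta\|/\beta\ge\nu/3>0.4$ in every step. So Algorithm A takes only primal steps and generates the prescribed sequence.

*The distance.* Let $x$ be the iterate $(t,\zeta^K)$, and write $E=E(\zeta^K)$. Its parameter is at least $0.96$, so the gap has not been halved. The feasible point $x'$ given by $(t+E/\sigma,\zeta^*)$ has the same objective value. Hence, for every $\mu$,

$$D(x,\mu)\ge\sum_i\ln\frac{x_i'}{x_i}=n'\ln\Big(1+\frac E{\sigma t}\Big)-E+\sum_{\varphi\in\Phi}\psi\Big(\frac{\varphi(\zeta^K)}{\varphi(\zeta^*)}\Big)+\sum_\pm\ln\frac{\kappa_\pm'}{\kappa_\pm}.$$

The first two terms total $O(\gamma RK+1)$, because $1-t\le2\gamma$. The values of $\tau$ at $x$ and $x'$ differ by at most 1, so the last sum is $O(1)$. For $K/2\le j\le K$ and large $K$, (4.3) gives $u_j(\zeta^K)/u_j(\zeta^*)\le1/4$. Since $\psi(1/4)>0.6$, the sum over $\Phi$ is at least $0.3K$. For small $\gamma$ and large $n$ we conclude that $D(x,\mu)\ge K/4\ge\gamma\sqrt n/(5\nu)$. Q.E.D.

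Tone observes that Algorithm A becomes Ye's algorithm when the step size minimizes $f_P$ instead of $f$. The next theorem shows that Theorem 1 depends on his choice.

**[Theorem 4]**

Let $\nu=1$, and let the step size minimize $f_P$. For all large $n$ there is a problem with $n$ variables and a central starting pair such that, after one step, $\inf_\mu D(x,\mu)=\Omega(\sqrt n)$.

Proof. See Appendix 7.

## 5. Concluding Remarks

### 5.1 On the step size

For $\nu=1$ and a centered start, the steps of Algorithm A have an a priori bound. Exact line search gives $\Delta=\sum_j\psi(x_j/x_j^+)$ and $c^T(x-x^+)/\mu=\sum_j(x_j/x_j^+-1)$. Since $\Delta\le D\le6$, (2.3) yields $\|x/x^+-e\|\le9$. A primal step therefore removes at most the fraction $9/\sqrt n$ of the gap. A dual step removes at most the fraction $1.4/\sqrt n$. In this setting Algorithm A is a short-step method on every problem.

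### 5.2 On the limit points

Under the assumptions of Theorem 1, $e^{-7}\le x_j/x_j(\mu)\le10$ for all $j$ and all iterates. The trajectory converges to a relative interior point of the optimal face [7], and $\mu\to0$ if the algorithm is run without termination [13]. So every limit point of the iterates lies in the relative interior of that face.

### 5.3 On the control of $\mu$

Suppose that $\mu$ is instead held fixed until $\|p\|<0.4$ and is then divided by $1+\nu/\sqrt n$, in the manner of Gonzaga [3]. By (2.2), $D\le\nu^2/2+0.4\nu+0.12$ after each division, and the line searches only reduce $D$. The drift in Theorem 3 is therefore due to the adaptive control of $\mu$.

### 5.4 On the choice of $\nu$

We have not computed $\nu_0$, and the value implicit in the proof is very large. For $1<\nu<\nu_0$ we have established only the upper bound of Theorem 2. We do not know whether a single critical value separates the orders $1$ and $\sqrt n$.

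## Appendix

### Appendix 1. (Proof of Lemma 1)

Put $r=\mu/\mu_*$, $v=x/x(\mu)$, $q=s/s(\mu)$ and $\pi_j=x_js_j/\mu_*=rv_jq_j$. The left side of the claim equals $\sum_j(1-q_j)$. From $\sum_j(v_j-1)(q_j-1)=0$ we get $r\sum v_j=\sum\pi_j-r\sum q_j+rn$. Summing $rv_j+q_j\ge2\sqrt{\pi_j}$ now gives

$$(1-r)\sum_j(q_j-1)\ge2\sum_j\sqrt{\pi_j}-\sum_j\pi_j-n=-\sum_j(\sqrt{\pi_j}-1)^2.\qquad\text{Q.E.D.}$$

### Appendix 2. (Proof of Lemma 2)

Let $r=\mu^+/\mu$. Since $c^T(x-x^+)/\mu=\rho(1-r)$,

$$f_P(x^+)-f_P(x)=-\Delta-\rho\psi(r).$$

The term $\rho\psi(r)$ is the increase of Tone's gap function $f-f_P$. This proves (a).

Use $c^Tx-\underline z=x^Ts^0$ in the definition of $h$, and minimize over all $x>0$ instead of the feasible $x$. This gives

$$h(t)\ge h_0(t):=n-n\ln t+\sum_j\ln s^0_j+\rho\ln(\rho t)-\rho.$$

The function $h_0$ is increasing. So for $\mu\ge\mu_0$, by (a) and (3.3),

$$\Psi\le f_P(x^0)-h_0(\mu_0)=\sum_j\psi(x^0_js^0_j/\mu_0)\le D_0.$$

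If $\mu\le\bar\mu$, then $\tilde h(\mu)$ is the least value of $\tilde h$, and (a) gives $\Psi^+\le\Psi$. If $\bar\mu\le\mu\le\mu_0$, then $\tilde h(\mu)=h(\mu)$. This proves (b).

If $r\ge1$, then $\Psi^+\le\Psi-\Delta$. If $r<1$, then

$$\Psi^+-\Psi+\Delta\le-\Lambda\ln r-\rho\psi(r)\le\Lambda+(\rho-\Lambda)\ln(1-\Lambda/\rho),$$

the maximum being attained at $r=1-\Lambda/\rho$. The inequality $\ln(1-a)\le-2a/(2-a)$ gives (c). Q.E.D.

### Appendix 3. (Proof of Lemma 3)

If $\|p\|\ge1.53$, then $\Delta\ge\psi(2.53)>0.6$. Suppose $\|p\|<1.53$. If every $p_j$ exceeded $-0.95$, then (3.2) would give $D\le1.53^2\,\psi(0.05)/0.95^2<5.4$. So we may assume $p_1\le-0.95$.

Let $a$ be the norm of $(p_2,\dots,p_n)$. For $\beta\le1$, the expression $\beta t^2-\psi(1+\beta t)$ increases with $t\ge0$. So (3.1) and (2.3) give, for $\beta\le1$ and $\beta a<1$,

$$\Delta\ge\ln(1+0.95\beta)-0.0475\beta+\beta a^2-\psi(1-\beta a).$$

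Since $\psi(0.4)<0.317$, we have

$$\psi(1-a)\le0.9a^2\qquad(0\le a\le0.6).\tag{A1}$$

If $a\le0.6$, take $\beta=1$. Then $\Delta\ge\ln1.95-0.0475>0.6$.

If $a>0.6$, take $\beta=0.6/a$ and use $\ln(1+t)\ge2t/(2+t)$. Then

$$\Delta\ge\frac{0.57}{a+0.285}+0.6a-0.365\ge2\sqrt{0.342}-0.171-0.365>0.6.\qquad\text{Q.E.D.}$$

### Appendix 4. (Proof of Lemma 4)

Here the implied constants depend only on $\nu$. Let $\varepsilon$ be small and $\varepsilon\sqrt n\ge2$. By Lemma 2(b) we may assume $\mu_0>2\hat\mu$.

*A bound on dual moves.* Let $\mu>2\hat\mu$, and let $s'=c-A^Ty'$ satisfy $\|s'/s(\mu)-e\|\le B$. Both points $y(\mu)\pm(y'-y(\mu))/B$ are dual feasible. Apply Lemma 1 to each of them and to $x(\mu)$, with the parameters $\mu/2<\mu$. The sum in that lemma is at most 1, so

$$W(\mu)+\frac{|b^Ty'-b^Ty(\mu)|}{B\mu}\le\frac{W(\mu/2)}2+1\le\varepsilon\sqrt n.\tag{A2}$$

By (2.2) and (2.3), and since $\psi(1.6)>\psi(0.6)$, we have $\|s^0/s(\mu_*)-e\|\le0.6$. So (A2) with $\mu=\mu_*$ and $s'=s^0$ gives $|W(\mu_*)|\le1.5\varepsilon\sqrt n$. It follows that $W\ge-3\varepsilon\sqrt n$ on $(0,\mu_*]$. On $[\mu_*/2,\mu_*]$ this is the monotonicity of $\mu W(\mu)$, and below $\mu_*/2$ it is Lemma 1. Lemma 2(c) with $\Lambda=(\nu+3\varepsilon)\sqrt n$ now yields

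$$\Psi^+\le\Psi-\Delta+\nu^2/2+O(\varepsilon).\tag{A3}$$

*The induction.* Consider a primal step from an iterate with $2\hat\mu<\mu\le\mu_0$ and $\Psi\le D_0$. It suffices to show that $\mu^+<\mu$ and $\Psi^+\le D_0$. Since $\bar\mu\le\hat\mu$, we have $\Psi=D$. Also $|W(\mu)|\le3\varepsilon\sqrt n$.

Put $v=x/x(\mu)=Xs(\mu)/\mu$. As $D\le D_0$, both $\|v-e\|$ and all $1/v_j$ are $O(1)$. The definition of $p$ gives $\|p\|\le\|v-e\|$. So the vector $s$ of Algorithm A has $\|s/s(\mu)-e\|=\|(e+p)/v-e\|=O(1)$. Moreover,

$$e^T(v-e)=\nu\sqrt n-W(\mu),\qquad e^T(v-e-p)=\big(b^Ty-b^Ty(\mu)\big)/\mu.$$

By (A2), both $e^T(v-e)$ and $e^Tp$ equal $(\nu+O(\varepsilon))\sqrt n$. In particular $(e+p)^Tp>0$, so $\mu^+<\mu$.

Let $v'$ and $p'$ be the components of $v$ and $p$ orthogonal to $e$, and put $a=\|p'\|$. Then $a^2\le\|v'\|^2+O(\varepsilon)$. By (2.3) and (2.4),

$$D_0\ge D\ge\nu^2/2+\psi(1+\|v'\|)-O(\varepsilon).$$

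Since $\psi(1.58)>0.122$, we get $a\le0.59$ for small $\varepsilon$. Then (2.3), (2.4) and (A1) give, for either sign,

$$\sum_j\psi(1\pm p_j)\le\nu^2/2+0.9a^2+O(\varepsilon).$$

By (3.2), $D-\nu^2/2\le0.9a^2+O(\varepsilon)$. By (3.1) with $\beta=1$, $\Delta\ge\nu^2/2+0.1a^2-O(\varepsilon)$. Substituting in (A3),

$$\Psi^+-\nu^2/2\le\tfrac89\,(D-\nu^2/2)+O(\varepsilon)\le0.12$$

for small $\varepsilon$. Q.E.D.

### Appendix 5. (Proof of Lemma 5)

Let $\theta=(k/j)^{0.3}$. We have $\varphi_j(\zeta^*)=\Theta(j^2)$ and $\varphi_j(\zeta^k)=O(j^2(1+\theta^3))$, which gives the first assertion. Direct calculation shows that

$$\nabla N_j=\Big(\frac{j\theta}k\Big)^2\nabla N_k+\frac{2j^2\theta^2(\theta-1)}k\nabla T_k,\qquad\nabla T_j=\frac{j\theta^3}k\nabla T_k.\tag{A4}$$

The functions $N_k$, $T_k$ and $\ell_j$ change by $O(1)$ in step $k$. So both $|\nabla\varphi_j|_k$ and the change of $\varphi_j$ are $O(\chi_j)$, where

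$$\chi_j=1+(j\theta/k)^2+j^2\theta^2|\theta-1|/k.$$

We have $\chi_j/j^2=O(j^{-2}+(\theta^2+\theta^3)/k)$. Hence

$$\sum_{j<2k}\chi_j/j^2=O(1),\qquad\sum_{j\le2K}\chi_j/j^2=O(K/k).$$

The second bound allows us to replace $\omega$ by 1. The first allows us to discard the terms $\nabla\varphi_j/\varphi_j(\zeta^*)$ with $j<2k$. Put $\lambda_j=(1-\delta_j/\beta)/\varphi_j(\zeta^k)$.

*The range $j\le k/2$.* Here $\varphi_j(\zeta^k)=\Omega(j^2\theta^3)$, so $\delta_j=O(1/k+1/j^2)$ and $\lambda_j=O(j^{-2})$. The total contribution is $O(\sum_{j<2k}\chi_j/j^2)=O(1)$.

*The range $j\ge2k$.* Here $\chi_j=O(j^2\theta^2/k)$, $\varphi_j(\zeta^k)=\Omega(j^2)$ and $\varphi_j(\zeta^k)-\varphi_j(\zeta^*)=O(j^2\theta^2)$. So $\delta_j=O(\theta^2/k)$ and $\lambda_j-1/\varphi_j(\zeta^*)=O(\theta^2/j^2)$. The total contribution is $O(\sum_{j\ge2k}\theta^4/k)=O(1)$.

*The range $k/2<j<2k$, $j\ne k$.* Put $i=k-j$. Then $\chi_j=O(|i|)$, $\varphi_j(\zeta^k)=\Theta(i^2)$ and $\delta_j=O(1/|i|)$. More precisely, (4.3) gives $\varphi_j(\zeta^k)=0.27a_ji^2+O(|i|+|i|^3/k)$, so

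$$\lambda_j=\frac1{0.27a_ji^2}+O\Big(\frac1{|i|^3}+\frac1{k|i|}\Big).$$

The normal coefficient and the $w$-part of $\nabla\varphi_j$ are $O(1)$, so their total contribution is $O(1)$. By (A4), the coefficient of $\nabla T_k$ is $0.6a_ji+O(1+i^2/k)$. Its product with $\lambda_j$ is

$$\frac{20}{9i}+O\Big(\frac1{i^2}+\frac1k\Big).$$

The leading term does not depend on $a_j$. It cancels between $i$ and $-i$ for $|i|<k/2$, and the remaining terms sum to $O(1)$.

In all three ranges the bounds on $\delta_j$ give $\sum\delta_j^2=O(1)$. Also $\chi_j=O(N_j(\zeta^{k+1})+1)$ in all three, which gives $\varphi_j(\zeta^k)/\varphi_j(\zeta^{k+1})=O(1)$ for $j\ne k,k+1$. Q.E.D.

### Appendix 6. (Proof of Lemma 6)

*The functions $u_j$.* For $k/2<j<2k$ and $i=k-j$, the relative change of $u_j$ in step $k$ is $O((1+|i|)/(U+i^2))$, with an absolute implied constant. Fix $U\ge1$ so that this is at most $0.4$. Then $\lambda_j>0$ in this range, and $\lambda_k\ge1/(2U)$.

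The family $(u_j)$ is $U$-regular for every $P$. By Lemma 5,

$$\sum_jF(u_j)=a\nabla N_k+a'\nabla T_k,\qquad|a|,|a'|\le C_1,$$

where $C_1\ge1$ is independent of $P$. By (A4), $a=\sum_j(\lambda_j-\omega/u_j(\zeta^*))(j\theta/k)^2$. Set aside the positive terms $\lambda_j(j\theta/k)^2$ with $k/2<j<2k$. By the estimates of Appendix 5, the rest is

$$O\Big(\sum_{j<2k}\frac{\theta^2}{k^2}+\sum_{j\ge2k}\frac{\theta^4}{k^2}+\frac kK\sum_{j\le2K}\frac{\theta^2}{k^2}\Big)=O(1/k).$$

As $k\ge P$, we get $a\ge1/(3U)$ for large $P$.

Call $\zeta\in Z$ *far* if $\zeta=\zeta^*$, or if $\zeta=\zeta^l$ with $|l-k|\ge P$. Put $\vartheta=(l/k)^{0.3}$, with $\vartheta=0$ for $\zeta^*$. At a far point, (4.3) gives

$$N_k/|T_k|\ge k|\vartheta-1|/(1+\vartheta)=\Omega(P),\qquad N_k=\Omega(P^2).$$

Fix $P$ so large that also $N_k/(6U)\ge C_1|T_k|+1$ at far points. At the other points of $Z$ we have $|T_k|\le|l-k|<P$.

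*The functions $w_i$.* Let $M=\sum_iF(w_i)$. Since $e^Tw$ is constant on $Z$,

$$M^T(\zeta^l-\zeta^k)=\sum_i(1-\delta_i/\beta)(w_i^l/w_i^k-1).$$

For $P-1$ indices, $\delta_i=1/2$, and the common weight $1-\delta_i/\beta$ exceeds $0.4$. The remaining weight is larger, but below $2.2$. Suppose $l-k\equiv r\pmod P$ with $1\le r<P$. Then $P-r$ of the ratios equal $(3/2)^r$, and the others are positive. By log-concavity in $r$, $(P-r)(3/2)^r\ge\frac32(P-1)$. Therefore

$$M^T(\zeta^l-\zeta^k)\ge0.4\,(P-3)/2-2.2\ge1.$$

For $r=0$ the value is 0. Averaging over a period gives $M^T(\zeta^*-\zeta^k)\ge0$.

*Conclusion.* Take an integer $Q\ge C_1P+1$. Treating the far points and the other points separately, we obtain

$$V_k^T(\zeta-\zeta^k)\ge N_k(\zeta)/(6U)+1\qquad(\zeta\in Z\setminus\{\zeta^k\}).$$

Also $|V_k|_k=O(1)$, and the normal coefficient of $V_k$ is at least $1/(3U)$. Finally, $|T_k|\le N_k+P$ on $Z$, so $|g^T(\zeta-\zeta^k)|=O(|g|_k(N_k(\zeta)+1))$ for every $g$. The lemma follows for large $C$. Q.E.D.

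### Appendix 7. (Proof of Theorem 4)

Let $m=\lfloor\sqrt n/10\rfloor$ and $n'=n-2m$. Take $m$ pairs of variables, each subject to $x'+2x''=3$, and $n'$ variables that occur in no equation. Let $c=x^0=s^0=e$ and $\underline z=0$.

Then $p=u/\sqrt n$, where $u$ equals $(2/5,-1/5)$ on each pair and 1 elsewhere. So the step is primal, and it leads to a point $e-\tau u$ with $\tau<1$. A pair contributes $B(\tau)=-\ln(1-2\tau/5)-\ln(1+\tau/5)$ to the barrier term. With $\kappa=1-9m/(5n)$ and $\tau\le1/2$,

$$\frac{df_P}{d\tau}=-\frac{\rho\kappa}{1-\kappa\tau}+\frac{n'}{1-\tau}+mB'(\tau)\le-\frac{\rho-7.2m-n'}{1-\tau}+\frac m2<0.$$

Hence the line search gives $\tau>1/2$.

Now increase $\tau$ by $0.1$ in the pairs only, and raise each of the other variables by $m/(50n')$. The objective value is unchanged. Since $B$ is convex, for every $\mu$,

$$D(x,\mu)\ge n'\ln\Big(1+\frac m{50n'(1-\tau)}\Big)-\frac m{10}B'(\tau+0.1).$$

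If $\tau\le0.65$, then $1/(1-\tau)\ge2$ and $5B'(\tau+0.1)<1.99$. If $\tau>0.65$, then $1/(1-\tau)>2.85$ and $5B'(\tau+0.1)<2.76$. In both cases $D(x,\mu)\ge m/5000-O(1)$. Q.E.D.
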